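# An Optimal Saddle-Point Accountant for Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately the privacy curve of an $n$-fold composition can be computed from a few values of its cumulant-generating function (CGF). The saddle-point accountant of Alghamdi et al. (2023) reads three such values and has a proven error of order $n^{-1/2}$. We analyze a version based on the Lugannani–Rice expansion, treating the two poles of the privacy integral jointly, and obtain an explicit error bound at every order $m$ and every $n$. For mechanisms such as the subsampled Gaussian, the relative error is $O(\sqrt{\ell(\ell+\varepsilon)}\,n^{-m-1})$, where $\ell=\log(e/\delta)$. At a fixed privacy budget, three values therefore give relative error $O(n^{-2})$, and $2m+1$ values give $O(n^{-m-1})$. We prove a matching lower bound for all deterministic accountants that read $2m+1$ values, even when these are chosen adaptively.

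## 1. Introduction

Differentially private training algorithms access their data thousands of times. The resulting guarantee is described by a privacy curve $\delta(\varepsilon)$, and an *accountant* is a procedure for evaluating it. Because the values of $\delta$ used in practice are tiny, the relevant measure of an accountant's accuracy is its relative error.

Numerical accountants reach high accuracy by discretizing the privacy loss distribution or its Fourier transform (Gopi et al., 2021; Ghazi et al., 2022; Su et al., 2026). Closed-form accountants use only a few statistics of that distribution. They include the moments accountant (Abadi et al., 2016), Gaussian DP (Dong et al., 2022), the Edgeworth accountant (Wang et al., 2022), and the saddle-point accountant (SPA) of Alghamdi et al. (2023).

The main guarantee for the SPA, Theorems 5.6 and 5.7 of that paper, applies the Berry–Esseen theorem after exponential tilting. Its error term has order $n^{-1/2}$. The higher-order expansion given there is a heuristic, and the authors ask for finer, mechanism-specific bounds.

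We give such bounds for a version of the SPA that we call SPA-LR. At order $m$, it:

1) is a closed-form function of the CGF and its first $2m$ derivatives at one point, with an explicit error bound for every composition;

2) has a relative error that decays like $n^{-m-1}$ at a fixed privacy budget, under moment and smoothness conditions that we verify for standard mechanisms; and

3) attains the best rate possible for the number of CGF values it reads.

**A brief overview of SPA-LR.** Let $K$ be the CGF of the composed privacy loss. Let $\phi$ and $Q$ be the standard normal density and tail. At order one, the steps are:

1) solve $K'(t)=\varepsilon$;

2) set $w_0=\sqrt{2(\varepsilon t-K(t))}$ and $w_1=\sqrt{w_0^2+2\varepsilon}$;

3) return
$$\delta^{(1)}=Q(w_0)-e^\varepsilon Q(w_1)+\phi(w_0)\left(\frac1{t(t+1)\sqrt{K''(t)}}-\frac1{w_0}+\frac1{w_1}\right).\tag{1}$$

For the subsampled Gaussian mechanism, we prove that the order-$m$ formula satisfies
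$$\left|\frac{\delta^{(m)}}{\delta}-1\right|\le C\,\frac{\sqrt{\ell(\ell+\varepsilon)}}{n^{m+1}},\qquad \ell\triangleq\log\frac e\delta.\tag{2}$$
This covers a fixed mechanism composed $n$ times. It also covers the *calibrated regime*, where the noise or the subsampling rate is tuned with $n$ to keep $(\varepsilon,\delta)$ of constant order.

The formula itself has a long history. It is the difference of two tail expansions of Lugannani & Rice (1980), which rest on the pole subtraction of Bleistein (1966); see also Daniels (1987). Rogers & Zane (1999) used this difference to price options, and Huang & Oosterlee (2011) treated the related double pole arising from $\mathbb E[(X-x)^+]$. For a single tail, the classical asymptotic error is $O(n^{-m-1/2})$, which Kato et al. (2014) extend to parametrized families. Jensen (1988) studies uniformity in the far tail. The finite-sample saddle-point bounds of Anade et al. (2020) and Niu et al. (2024) have order $n^{-1/2}$.

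Our first contribution is a remainder bound that is explicit in both $m$ and $n$ and allows heterogeneous mechanisms (Theorem 4.1). The second is the relative-error theorem (Theorem 4.2). It shows that the errors of the two tails cancel, which in the calibrated regime gains a further factor $n^{-1/2}$ over the classical rate. The third is the matching lower bound (Theorem 5.1).

Section 2 fixes the setting and Section 3 defines the accountant. Section 4 contains the error bounds, and Section 5 shows that they are optimal. Proofs are in the appendices.

## 2. Preliminaries

### 2.1. Notation

We write $M_L(z)\triangleq\mathbb E[e^{zL}]$ and $K_L\triangleq\log M_L$. The variable $Z$ is standard normal, and $q\triangleq Q/\phi$. Put $\gamma_j\triangleq(-1)^j(2j-1)!!$, with $\gamma_0=1$, and
$$q_m(w)\triangleq q(w)-\sum_{j<m}\gamma_jw^{-2j-1}.$$
Sums over $j<m$ start at $j=0$, and $m\ge1$ throughout.

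The constants $c,C>0$ may change from line to line. We write $x\lesssim y$ for $x\le Cy$, and $x\asymp y$ for $x\lesssim y\lesssim x$.

### 2.2. Differential Privacy

A dominating pair $(P,P')$ of equivalent measures has the *privacy loss random variable* (PLRV) $L=\log\frac{dP}{dP'}(X)$, where $X\sim P$. The mechanism is then $(\varepsilon,\delta_L(\varepsilon))$-differentially private, with
$$\delta_L(\varepsilon)\triangleq\mathbb E\big[(1-e^{\varepsilon-L})^+\big].$$
An adaptive composition has the PLRV $L=L_1+\dots+L_n$, where the $L_j$ are independent PLRVs of its steps (Dong et al., 2022; Zhu et al., 2022). We abbreviate $K=K_L$. Since $P$ and $P'$ are probability measures,
$$K(0)=K(-1)=0.\tag{3}$$

### 2.3. Exponential Tilting

The tilting of $L_j$ with parameter $\tau$ has law $e^{\tau x}dP_{L_j}(x)/M_{L_j}(\tau)$. Let $X_{j,\tau}$ be this variable minus its mean. Tilting preserves independent sums, so $K''(\tau)=\sum_j\mathbb E[X_{j,\tau}^2]$.

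### 2.4. Assumptions

The following assumption is in force throughout.

**Assumption 2.1.** $M_L(\tau)<\infty$ for all $\tau>0$, and $\mathbb E[L]<\varepsilon<\operatorname{ess\,sup}L$.

The *saddle-point* is the unique $t>0$ with $K'(t)=\varepsilon$. We set $\sigma^2\triangleq K''(t)$. Unlike Alghamdi et al. (2023), we leave the poles out of the saddle-point equation.

To state rates, we also need a scale $a$ for the privacy loss of one step.

**Assumption 2.2.** Let $a>0$ and $B\ge1$. Put $I=(-1,t]$ if $a\le1$, and $I=(-\frac12,t]$ otherwise. For all $\tau\in I$ and all $j$,
$$\mathbb E|X_{j,\tau}|^{2m+5}\le a^{2m+3}\,\mathbb E[X_{j,\tau}^2],\qquad \sigma^2/B\le K''(\tau)\le B\sigma^2.$$

*Remark 2.3.* For self-composition of a fixed mechanism with bounded $t$, Assumption 2.2 follows from Assumption 2.1, with $a$ and $B$ independent of $n$. For heterogeneous compositions, it controls more moments than the three used by Alghamdi et al. (2023).

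## 3. A Two-Pole Expansion of the Privacy Curve

### 3.1. The Contour Integral

Define
$$g(z)\triangleq\frac1{z(z+1)},\qquad G(z)\triangleq K(z)-K(t)-\varepsilon(z-t).$$
For $p\in\{0,1\}$, the function $g$ has a pole at $-p$ with residue $(-1)^p$. By (3), the numbers in (1) are $w_p=\sqrt{2G(-p)}$. In particular, $\phi(w_0)=e^\varepsilon\phi(w_1)$.

Let $\chi_j$ be the characteristic function of $X_{j,t}$, and let $\chi\triangleq\prod_j\chi_j$. The contour formula of Alghamdi et al. (2023, Theorem 3.1) reads, with $z=t+is$,
$$\delta_L(\varepsilon)=\frac1{2\pi}\int_{\mathbb R}M_L(z)e^{-\varepsilon z}g(z)\,ds=\frac{\phi(w_0)}{\sqrt{2\pi}}\int_{\mathbb R}\chi(s)g(t+is)\,ds.\tag{4}$$
This formula requires no smoothness. The continuous integrable function $e^{-tx}(1-e^{-x})^+$ has the integrable Fourier transform $g(t+is)$, so (4) follows from Fourier inversion and Fubini's theorem. The first equality holds on every vertical line with positive real part.

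### 3.2. The Accountant

Near $t$, let $v$ be the holomorphic square root of $2G$ with $v'(t)=\sigma$. Set
$$c_j\triangleq\operatorname*{Res}_{z=t}\frac{g(z)}{v(z)^{2j+1}}.$$
This coefficient depends only on $t$ and $K''(t),\dots,K^{(2j+2)}(t)$. For example, with all functions evaluated at $t$,
$$c_0=\frac g\sigma,\qquad c_1=\frac1{\sigma^3}\left[\frac{g''}2-\frac{g'K'''}{2\sigma^2}+g\left(\frac{5(K''')^2}{24\sigma^4}-\frac{K^{(4)}}{8\sigma^2}\right)\right].$$

**Definition 3.1.** The *order-$m$ SPA-LR* is
$$\delta^{(m)}\triangleq\phi(w_0)\Big[q_m(w_0)-q_m(w_1)+\sum_{j<m}\gamma_jc_j\Big].\tag{5}$$
Its relative error is $\mathrm{rel}_m\triangleq|\delta^{(m)}/\delta_L(\varepsilon)-1|$.

For $m=1$, this is (1). Under self-composition $K=nK_{L_1}$, so the cost of evaluating (5) does not grow with $n$.

## 4. Error Bound Analysis

### 4.1. Finite-Composition Error Bound

Choose a radius $r>0$ with $r\notin\{t,t+1\}$. Call the pole $-p$ *near* if $t+p<r$, and *far* otherwise.

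Let $H$ be holomorphic on a neighborhood of the disc $|z-t|\le r$ and real on the real axis. Call $H$ *admissible* if:

- $H^{(l)}(t)=G^{(l)}(t)$ for $0\le l\le2m$;
- $H=G$ at each near pole; and
- $|H(z)-\sigma^2(z-t)^2/2|\le\sigma^2|z-t|^2/4$ on the disc.

The choice $H=G$ is always admissible for small $r$. A polynomial $H$ can allow a much larger radius, because it is unaffected by complex zeros of $M_L$.

**Theorem 4.1.** *Let $H$ be admissible, and put $R\triangleq\sigma r$ and $D\triangleq|r-t|\,|r-t-1|$. Then*
$$|\delta_L(\varepsilon)-\delta^{(m)}|\le\phi(w_0)\,(E_{\rm disc}+E_{\rm far}+E_{\rm line}),$$
*where*
$$\begin{aligned}
E_{\rm disc}&\triangleq\frac1{\sigma D}\left[2(m+2)(2m-1)!!\Big(\frac2{R^2}\Big)^m+(2m+R+7)e^{-3R^2/32}\right],\\
E_{\rm far}&\triangleq\Big|\sum_{-p\text{ far}}(-1)^pq_m(w_p)\Big|,\\
E_{\rm line}&\triangleq\frac1{\sqrt{2\pi}}\int_{\mathbb R}\big|\chi(s)-1_{\{|s|\le r/2\}}e^{H(t+is)}\big|\,|g(t+is)|\,ds.
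\end{aligned}$$

*Proof.* See Appendix A. □

The factor $1/D$ captures the cancellation between the two tails. On a large circle, each pole separately has size about $1/r$, whereas their difference $g$ has size about $1/r^2$.

### 4.2. Relative Error Rate

Under Assumption 2.2, define
$$N\triangleq\frac{\sigma^2}{a^2},\qquad u\triangleq t+\frac1\sigma,\qquad\theta\triangleq a^2u(1+u),\qquad W\triangleq\sigma u(1+u).$$
Here $N$ is the effective number of compositions. We measure the lack of smoothness of the privacy loss by
$$\rho\triangleq\sup_{|s|\ge1/a}|\chi(s)|,\qquad J\triangleq W\int_{|s|\ge1/a}|\chi(s)g(t+is)|\,ds.$$
The following is our main result.

**Theorem 4.2.** *Suppose Assumption 2.2 holds. There is a constant $C$, depending only on $m$ and $B$, such that if $N\ge C$ and $J\le1/C$, then $\delta_L(\varepsilon)\asymp\phi(w_0)/W$ and*
$$\mathrm{rel}_m\le C\left(\frac{\min(1,\theta)}{N^m}+J\right).\tag{6}$$
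*Moreover, with $\ell=\log(e/\delta_L(\varepsilon))$, and without any condition on $N$ or $J$,*
$$J\le29\,\theta\sqrt\rho,\qquad\theta\le C\,\frac{\sqrt{\ell(\ell+\varepsilon)}}N.\tag{7}$$

*Proof.* See Appendix B. □

In particular, $\mathrm{rel}_m\lesssim\theta(N^{-m}+\sqrt\rho)$. For smooth mechanisms $\rho$ is exponentially small, and we obtain (2).

### 4.3. Mechanism-Specific Bounds

We begin with self-composition in the parametrization of Alghamdi et al. (2023, Theorem 5.7). That theorem gives an error of order $n^{-1/2}$ at fixed $b$, and it requires $b=o(n^{1/6})$.

**Corollary 4.3.** *Let the $L_j$ be copies of a fixed PLRV $L_1$. Fix $x\in(\mathbb E[L_1],\operatorname{ess\,sup}L_1)$, and let $\varepsilon=\mathbb E[L]+b\sqrt{\operatorname{Var}L}\le nx$ with $b>0$. The following hold for $n\ge C$, with constants depending only on $L_1$, $x$ and $m$.*

*(a) If $b\le c\sqrt n$, then $\mathrm{rel}_m\le C(1+b)n^{-1/2}(n^{-m}+\sqrt\rho)$.*

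*(b) If the law of $L_1$ has a nonzero absolutely continuous part, then*
$$\mathrm{rel}_m\le C(1+b)\,n^{-m-1/2}.$$

*(c) In case (b), we also have $\mathrm{rel}_m\le(Cm/n)^m+Ce^{-cn}$ for all $m\le n$, with all constants independent of $m$. An order proportional to $n$ therefore gives exponentially small relative error.*

Next, consider the subsampled Gaussian mechanism with subsampling rate $\lambda\in(0,1]$ and sensitivity-to-noise ratio $\mu>0$. Its PLRV is $\Lambda(X)$, where
$$\Lambda(x)\triangleq\log\big(1-\lambda+\lambda e^{\mu x-\mu^2/2}\big),\qquad X\sim(1-\lambda)\mathcal N(0,1)+\lambda\mathcal N(\mu,1).$$

**Corollary 4.4.** *Consider the $n$-fold composition of this mechanism.*

*(a) For each $T\ge1$ there is $C=C(m,T)$ such that (2) holds whenever $n\ge C$, $\mu\le T$ and $\mathbb E[L]<\varepsilon\le Tn\lambda^2\mu$. In particular, $\mathrm{rel}_m=O(n^{-m-1})$ if $n\lambda^2\mu^2\asymp1$ and $\mu,\varepsilon$ are bounded.*

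*(b) There is $C=C(m,\lambda,\mu)$ such that, for $n\ge C$ and every $\varepsilon>\mathbb E[L]$, both (2) and $\mathrm{rel}_m\le Cn^{-m}$ hold.*

Part (b) is uniform as $\delta\to0$ with $n$ fixed. Our last corollary includes heterogeneous and discrete mechanisms.

**Corollary 4.5.** *(a) Suppose $|L_j|\le a/2$ for all $j$, $a(1+t)\le1$, and $\theta\le c$. Then $\mathrm{rel}_m\le C\theta$, where $c$ and $C$ depend only on $m$.*

*(b) Fix $\nu>0$ and $\varepsilon>\nu^2/2$. For the composition of $n$ Laplace mechanisms, each with privacy parameter $\nu/\sqrt n$, we have $\mathrm{rel}_m=O(n^{-m-1})$.*

*Proof of Corollaries 4.3–4.5.* See Appendix C. □

*Remark 4.6.* In the calibrated regime, Corollary 4.5(a) gives the rate $1/n$ without any smoothness. Additive bounds of this order appear in Dong et al. (2022) for pure-DP self-composition, and in El Karoui & Jiao (2009) for call payoffs.

## 5. Optimality of the Error Rate

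### 5.1. A Matching Lower Bound

A *$k$-query accountant* is a deterministic procedure that adaptively names $k$ real numbers. It receives $K(z)$ the first time it names $z$, then $K'(z)$ the second time, and so on. It finally reports a point $(\varepsilon,\hat\delta)$, where $\varepsilon$ may be prescribed or chosen by the accountant.

Since $K(z)/z$ is the Rényi divergence of order $z+1$, this model includes every conversion from $k$ Rényi divergences. When the curve is traced by varying $t$, SPA-LR uses $2m+1$ queries per point. This count excludes the root-finding needed to hit a prescribed $\varepsilon$.

For $\mu\in(0,1]$, let $\mathcal G_\mu$ be the class of PLRVs whose density is within a factor of two of the $\mathcal N(\mu^2/2,\mu^2)$ density. The latter is the PLRV of the Gaussian mechanism. For the $n$-fold composition $L$ of a member of $\mathcal G_\mu$, write $\theta_L\triangleq\mu^2u(1+u)$. Accountants may know $n$ and $\mu$.

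**Theorem 5.1.** *Fix $k,m,T\ge1$. The following hold for $n\ge C$ and $\mu\in(0,1]$, with constants depending only on $k,m,T$.*

*(a) For every member of $\mathcal G_\mu$ and every $\varepsilon$ with saddle-point $0<t\le2T/\mu$, we have $\mathrm{rel}_m\le C\theta_Ln^{-m}$.*

*(b) Suppose that a $k$-query accountant, run on the Gaussian mechanism, reports an $\varepsilon$ whose saddle-point satisfies $1/(\mu\sqrt n)\le t\le T/\mu$. Then, on some member of $\mathcal G_\mu$, it reports the same $\varepsilon$, the saddle-point lies in $[t/2,2t]$, and*
$$\left|\frac{\hat\delta}{\delta_L(\varepsilon)}-1\right|\ge c\,\theta_L\,n^{-(k-1)/2}.$$

*Proof.* See Appendix D. □

For $k=2m+1$, the two bounds agree up to constants, simultaneously in $n$, $\mu$ and $\varepsilon$.

### 5.2. Relative-Error Comparisons

The table lists the rates for smooth mechanisms at fixed $\delta$.

| Bound | Fixed per-step privacy | Calibrated regime |
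|---|---|---|
| Alghamdi et al. (2023), three CGF values | $n^{-1/2}$ | $n^{-1/2}$ |
| Theorem 4.2, three CGF values | $n^{-3/2}$ | $n^{-2}$ |
| Classical order-$m$ asymptotics, each tail separately | $n^{-m-1/2}$ | $n^{-m-1/2}$ |
| Theorem 4.2, $2m+1$ values | $n^{-m-1/2}$ | $n^{-m-1}$ |
| Worst-case lower bound, $2m+1$ values | $n^{-m-1/2}$ | $n^{-m-1}$ |

For fixed per-step privacy, our exponent is the classical one for tail probabilities. What we add there is the explicit remainder, the uniformity in Corollary 4.4(b), and optimality. In the calibrated regime, the exponent improves as well.

## 6. Conclusion and Open Problems

Subtracting both poles of the privacy integral gives a saddle-point accountant with rigorous error bounds at every order. At a fixed budget, the proven error from three CGF values falls from $n^{-1/2}$ to $n^{-2}$ for smooth mechanisms. Each further pair of values gains a factor of $n$, and no deterministic accountant gains more.

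We have not optimized constants or run numerical experiments. For moderate $n$, the interval of Alghamdi et al. (2023) may be narrower than that of Theorem 4.1, and the two can be intersected. Our results concern $\varepsilon>\mathbb E[L]$. We also leave open the corresponding higher-order theory for discrete mechanisms, where $\rho$ can equal one.

## References

Abadi, M., Chu, A., Goodfellow, I., McMahan, H. B., Mironov, I., Talwar, K., and Zhang, L. Deep learning with differential privacy. In *ACM CCS*, 2016.

Alghamdi, W., Gomez, J. F., Asoodeh, S., Calmon, F. P., Kosut, O., and Sankar, L. The saddle-point method in differential privacy. In *ICML*, 2023.

Anade, D., Gorce, J.-M., Mary, P., and Perlaza, S. An upper bound on the error induced by saddlepoint approximations: Applications to information theory. arXiv:2007.05319, 2020.

Bleistein, N. Uniform asymptotic expansions of integrals with stationary point near algebraic singularity. *Comm. Pure Appl. Math.*, 19, 1966.

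Craven, T. and Csordas, G. Differential operators of infinite order and the distribution of zeros of entire functions. *J. Math. Anal. Appl.*, 186, 1994.

Daniels, H. E. Tail probability approximations. *Int. Stat. Rev.*, 55, 1987.

Dong, J., Roth, A., and Su, W. J. Gaussian differential privacy. *J. R. Stat. Soc. B*, 84, 2022.

Easton, G. S. and Ronchetti, E. General saddlepoint approximations with applications to L statistics. *J. Amer. Statist. Assoc.*, 81, 1986.

El Karoui, N. and Jiao, Y. Stein's method and zero bias transformation for CDO tranche pricing. *Finance Stoch.*, 13, 2009.

Esseen, C.-G. Fourier analysis of distribution functions. *Acta Math.*, 77, 1945.

Ghazi, B., Kamath, P., Kumar, R., and Manurangsi, P. Faster privacy accounting via evolving discretization. In *ICML*, 2022.

Gopi, S., Lee, Y. T., and Wutschitz, L. Numerical composition of differential privacy. In *NeurIPS*, 2021.

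Huang, X. and Oosterlee, C. W. Saddlepoint approximations for expectations and an application to CDO pricing. *SIAM J. Financial Math.*, 2, 2011.

Jensen, J. L. Uniform saddlepoint approximations. *Adv. Appl. Probab.*, 20, 1988.

Kato, T., Sekine, J., and Yoshikawa, K. Order estimates for the exact Lugannani–Rice expansion. arXiv:1310.3347, 2014.

Lugannani, R. and Rice, S. Saddle point approximation for the distribution of the sum of independent random variables. *Adv. Appl. Probab.*, 12, 1980.

Niu, Z., Huang, Z., Ray Choudhury, J., and Katsevich, E. Saddlepoint approximations for plug-in resampling. arXiv:2407.08911, 2024.

Olde Daalhuis, A. B. and Temme, N. M. Uniform Airy-type expansions of integrals. *SIAM J. Math. Anal.*, 25, 1994.

Rogers, L. C. G. and Zane, O. Saddlepoint approximations to option prices. *Ann. Appl. Probab.*, 9, 1999.

Su, B., Su, W., and Wang, C. A sieve-accelerated quadrature method for exact privacy accounting in the 2020 U.S. Decennial Census. arXiv:2606.29835, 2026.

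Wang, H., Gao, S., Zhang, H., Shen, M., Su, W. J., and Wu, J. Edgeworth accountant: An analytical approach to differential privacy composition. arXiv:2206.04236, 2022.

Zhu, Y., Dong, J., and Wang, Y.-X. Optimal accounting of differential privacy via characteristic function. In *AISTATS*, 2022.

## A. The Finite-Composition Bound: Proof of Theorem 4.1

We use Bleistein's change of variables and write the regular part of the integrand as a Cauchy integral, in the spirit of Olde Daalhuis & Temme (1994). Put
$$I_0\triangleq\frac1{\sqrt{2\pi}}\int_{-r/2}^{r/2}e^{H(t+is)}g(t+is)\,ds.$$
By (4), $|\delta_L(\varepsilon)/\phi(w_0)-I_0|\le E_{\rm line}$. In view of (5), it suffices to prove
$$\Big|I_0-\sum_{j<m}\gamma_jc_j-\sum_{-p\text{ near}}(-1)^pq_m(w_p)\Big|\le E_{\rm disc}.\tag{8}$$

**Change of variables.** Let $b(z)$ be the principal square root of $2H(z)/(\sigma^2(z-t)^2)$. Admissibility and the Schwarz lemma give
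$$|b(z)^2-1|\le\frac{|z-t|}{2r}.\tag{9}$$
In this appendix, let $v(z)\triangleq\sigma(z-t)b(z)$, so that $H=v^2/2$. Since the derivatives of $H$ and $G$ agree through order $2m$, this $v$ gives the same $c_j$ for $j<m$. At a near pole, $v(-p)=-w_p$.

Let $\Gamma$ be the circle $|\zeta-t|=r$, and put $V\triangleq R/\sqrt2$. On $\Gamma$, we have $V\le|v|\le\sqrt{3/2}\,R$ and $|g|\le1/D$. Define
$$h(\omega)\triangleq\frac1{2\pi i}\oint_\Gamma\frac{g(\zeta)\,d\zeta}{v(\zeta)-\omega}\quad(|\omega|<V),\qquad\Pi(\omega)\triangleq\sum_{-p\text{ near}}\frac{(-1)^p}{\omega+w_p}.$$

Let $z=t+is$ with $|s|\le r/2$. By (9), $|v(z)|^2\le\frac58V^2$. The function $v$ has exactly one zero in the disc. By Rouché's theorem, $z$ is therefore the only zero of $v(\cdot)-v(z)$ there, and it is simple. The residue theorem gives $g(z)=v'(z)\,(h+\Pi)(v(z))$. Hence
$$I_0=\frac1{i\sqrt{2\pi}}\int_{\mathcal C}e^{\omega^2/2}\big(h(\omega)+\Pi(\omega)\big)\,d\omega,$$
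where $\mathcal C$ is the image of the segment under $v$.

Since $\operatorname{Re}b>0$, the curve $\mathcal C$ meets the real axis only at $0$. Write its endpoints as $x_1\pm iy_1$, with $y_1>0$. By (9),
$$y_1^2-x_1^2\ge\tfrac3{16}R^2,\qquad2|x_1|y_1\le\tfrac1{16}R^2.$$
Thus $y_1\ge\sqrt3R/4$ and $|x_1|\le R/13$. Set $e_R\triangleq e^{-3R^2/32}$.

**The polar part.** Extend $\mathcal C$ by the vertical half-lines from its endpoints to $x_1\pm i\infty$. We claim that $|\Pi|\le7/(\sigma D)$ on these half-lines.

If only $0$ is near, then $D\le r$, and $|\Pi|\le1/y_1$ gives the claim. If both poles are near, then
$$w_1-w_0=\frac1{2\pi i}\oint_\Gamma vg\,d\zeta\le\sqrt{3/2}\,\frac{Rr}D,$$
and the claim follows from $|\Pi|\le(w_1-w_0)/y_1^2$.

Since $2Q(y_1)\le e^{-y_1^2/2}$, the half-lines contribute at most $7e_R/(\sigma D)$. The extended path can be deformed to the imaginary axis without crossing a pole. On that axis,
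$$\int_{\mathbb R}\frac{\phi(y)}{w+iy}\,dy=\int_0^\infty e^{-wx-x^2/2}\,dx=q(w).\tag{10}$$
So the polar part of $I_0$ is within $7e_R/(\sigma D)$ of $\sum_{\text{near}}(-1)^pq(w_p)$.

**The regular part.** Put $\kappa\triangleq r/(DV)=\sqrt2/(\sigma D)$. On the disc $|\omega|^2\le\frac58V^2$, we have $|h|\le5\kappa$. Within that disc, deform $\mathcal C$ to $[-iy_1,iy_1]$ together with two horizontal segments. The horizontal segments contribute at most
$$\frac2{\sqrt{2\pi}}\cdot5\kappa\cdot\frac R{13}\,e_R\le\frac{\kappa Re_R}3.$$

The even part of $y\mapsto h(iy)$ is $\sum_{j\ge0}h_j(-y^2)^j$, where
$$h_j\triangleq\frac1{2\pi i}\oint_\Gamma\frac{g\,d\zeta}{v^{2j+1}},\qquad|h_j|\le\kappa V^{-2j}.$$
For $|y|\le y_1$, the terms with $j\ge m$ sum to at most $\frac83\kappa(y/V)^{2m}$ in modulus. For every real $y$, the terms with $j<m$ sum to at most $m\kappa(1+(y/V)^{2m})$. Integrate the first estimate against $\phi$ over $|y|\le y_1$, and the second over $|y|>y_1$. This gives
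$$\Big|\int_{-y_1}^{y_1}\phi(y)h(iy)\,dy-\sum_{j<m}\gamma_jh_j\Big|\le\kappa\Big[\frac{(m+2)(2m-1)!!}{V^{2m}}+me_R\Big].$$

Finally, the residue theorem gives $h_j=c_j-\sum_{\text{near}}(-1)^pw_p^{-2j-1}$ for $j<m$. Adding the polar and regular parts proves (8). □

## B. The Relative Error: Proof of Theorem 4.2

Constants in this appendix depend only on $m$ and $B$. Part (c) of the next lemma is an estimate of a type that goes back to Esseen (1945).

**Lemma B.1.** *Under Assumption 2.2:*

*(a) For $|s|\le1/a$, the function $G$ continues analytically to $t+is$, and $\chi(s)=e^{G(t+is)}$. On this segment and on $I$, we have $|G^{(l)}|\lesssim\sigma^2a^{l-2}$ for $2\le l\le2m+5$.*

*(b) $|\chi(s)|\le e^{-\sigma^2s^2/3}$ for $|s|\le1/a$.*

*(c) $\int_{|s|\ge1/a}|\chi(s)|s^{-2}\,ds\le29a^2\sqrt\rho/\sigma$.*

*Proof.* Write $X=X_{j,t}$ and $\sigma_j^2=\mathbb E[X^2]$, ignoring summands with $\sigma_j=0$. Lyapunov's inequality under the measure $X^2d\mathbb P/\sigma_j^2$ gives $\mathbb E|X|^l\le a^{l-2}\sigma_j^2$ for $2\le l\le2m+5$. Taking $l=4$ shows that $\sigma_j\le a$.

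(a) For $|s|\le1/a$, we have $|\chi_j(s)-1|\le1/2$. Also $|\chi_j^{(l)}(s)|\le a^l(\sigma_j/a)^2$ for $1\le l\le2m+5$, where the case $l=1$ uses $|\chi_j'(s)|\le|s|\sigma_j^2$.

The $l$-th derivative of $\log\chi_j$ is a fixed linear combination of products of ratios $\chi_j^{(l')}/\chi_j$ whose orders sum to $l$. It is therefore $O(a^{l-2}\sigma_j^2)$, and we sum over $j$. The same argument at tilt $\tau$ and $s=0$ gives the bound on $I$.

(b) Let $X'$ be an independent copy of $X$. Since $\mathbb E(X-X')^4\le8a^2\sigma_j^2$,
$$1-|\chi_j(s)|^2=\mathbb E[1-\cos s(X-X')]\ge s^2\sigma_j^2(1-a^2s^2/3).$$
Put $\psi\triangleq\exp(-\frac14\sum_j(1-|\chi_j|^2))$. Then $|\chi|\le\psi^2$ everywhere, and $\psi(s)\le e^{-\sigma^2s^2/6}$ for $|s|\le1/a$.

(c) The positive function $\psi$ is the characteristic function of a compound Poisson law. The triangle function $(1-a|s|)^+$ has a nonnegative Fourier transform. Hence, for every $s_0$,
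$$\frac12\int_{|s|\le1/(2a)}\psi(s_0+s)\,ds\le\int(1-a|s|)^+\psi(s_0+s)\,ds\le\int(1-a|s|)^+\psi(s)\,ds\le\frac{\sqrt{6\pi}}\sigma.$$
Use $|\chi|\le\sqrt\rho\,\psi$ on each interval $\pm[l/a,(l+1)/a]$, $l\ge1$, and sum. The resulting constant is $4\sqrt{6\pi}\cdot\pi^2/6<29$. □

**Proof of (7).** The bound on $J$ follows from part (c) and $|g(t+is)|\le s^{-2}$. For the bound on $\theta$, Taylor's formula gives
$$w_p^2=2\int_{-p}^t(\tau+p)K''(\tau)\,d\tau\ge\frac3{4B}\,\sigma^2(t+p)^2,\qquad p\in\{0,1\}.\tag{11}$$
Therefore
$$N\theta=(1+\sigma t)(1+\sigma(t+1))\lesssim(1+w_0)(1+w_1).$$
The Chernoff bound $\delta_L(\varepsilon)\le e^{-w_0^2/2}$ gives $w_0^2\le2\ell$ and $w_1^2\le2(\ell+\varepsilon)$. This proves (7).

**The size of $\delta_L(\varepsilon)$.** Write $y=\sigma s$. For $p\in\{0,1\}$, we have $u+p\le|t+p+is|(1+1/|y|)$. Thus
$$W|g(t+is)|\le\sigma(1+1/|y|)^2.\tag{12}$$
For $|s|\le1/a$, Lemma B.1 gives $|\chi(s)-e^{-y^2/2}|\lesssim N^{-1/2}|y|^3e^{-y^2/3}$. Replacing $\chi$ by $e^{-y^2/2}$ in (4) and using (12), we get, for $N\ge1$,
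$$\Big|\frac{W\delta_L(\varepsilon)}{\phi(w_0)}-\frac W\sigma\int_0^\infty e^{-tx}(1-e^{-x})e^{-x^2/(2\sigma^2)}\,dx\Big|\lesssim N^{-1/2}+J.$$

The second term on the left is at most $\sqrt e$, because $-x^2/(2\sigma^2)\le\frac12-x/\sigma$. It is at least $e^{-4}$, because the integrand is at least $e^{-4}/(1+u)$ on $[1/u,2/u]$. For large $N$ and small $J$, it follows that $\delta_L(\varepsilon)\asymp\phi(w_0)/W$.

To prove (6), it remains to bound $W$ times each error term in Theorem 4.1.

**Choice of $r$ and $H$.** Let $r_0=\eta/a$, where $\eta\le1$ is a small constant. The intervals $(r/2,2r)$ for $r\in\{r_0,r_0/4,r_0/16\}$ are disjoint. Choose one that contains neither $t$ nor $t+1$. Then
$$D\ge\tfrac14\max(t,r)\max(t+1,r).\tag{13}$$

We take $H$ to be a polynomial. Polynomial substitutes for a CGF were used by Easton & Ronchetti (1986); ours also interpolates at the poles. Let $k=2m+3$, and let $G_k$ be the degree-$k$ Taylor polynomial of $G$ at $t$. Set
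$$H(z)\triangleq G_k(z)+(z-t)^{k+1}(d_0+d_1z).$$
Here $d_p=0$ if $-p$ is far, and the remaining coefficients make $H=G$ at the near poles.

For a near pole, $d_p$ is a divided difference of $G$ of order $k+1+p$. It therefore equals $G^{(k+1+p)}(\xi)/(k+1+p)!$ for some $\xi\in(-p,t)$. This point lies in $I$, since $-1$ can be near only if $a<1$. If any pole is near, then $|z|\le2/a$ on the disc. Lemma B.1(a) now gives
$$|H-G_k|\lesssim\sigma^2a^{k-1}|z-t|^{k+1},\qquad\big|H-\tfrac12\sigma^2(z-t)^2\big|\lesssim\sigma^2a|z-t|^3,\tag{14}$$
with constants independent of $\eta$.

Fix $\eta$ small enough that $H$ is admissible. Then $R^2\asymp N$. For large $N$ we have $1/\sigma\le r$, so
$$u+p\le2\max(t+p,r),\qquad p\in\{0,1\}.\tag{15}$$

**The disc term.** By (13) and (15), $u(1+u)/D\lesssim\min(1,\theta)$. Hence $WE_{\rm disc}\lesssim\min(1,\theta)N^{-m}$.

**The line term.** On $|s|\le r/2$, Lemma B.1(a) and (14) give
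$$|G(t+is)-H(t+is)|\lesssim N^{-m-1}|y|^{k+1}.$$
Both $|e^G|$ and $|e^H|$ are at most $e^{-y^2/3}$ there, by Lemma B.1(b) and (9). By (12), this range contributes $O(N^{-m-1})$ to $WE_{\rm line}$.

The range $r/2<|s|<1/a$ contributes $O(e^{-cN})$, and the rest contributes at most $J$. Since $\theta\ge1/N$, we obtain $WE_{\rm line}\lesssim\min(1,\theta)N^{-m}+J$.

**The far poles.** Expanding $e^{-x^2/2}$ in (10), with remainder at most $x^{2m}/(2^mm!)$, gives
$$|q_m(w)|\le\frac{(2m-1)!!}{w^{2m+1}},\qquad|q_m'(w)|\le\frac{(2m+1)!!}{w^{2m+2}}.\tag{16}$$

Suppose first that only $-1$ is far. Then $t\le r/2$ and $t+1\ge2r$, so $r\le2/3$. Hence $a\gtrsim1$ and $u\le4/3$, which imply $u\lesssim\min(1,\theta)$. By (11), (15) and (16),
$$WE_{\rm far}\lesssim u\,(\sigma(t+1))^{-2m}\lesssim\min(1,\theta)N^{-m}.$$

Now suppose that both poles are far. Then $at\gtrsim1$, $\theta\gtrsim1$ and $W\le4\sigma t(t+1)$. If $a>1$, we bound the two terms separately:
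$$WE_{\rm far}\lesssim\frac{1+t}{(\sigma t)^{2m}}\le\frac{1+at}{(at)^{2m}}N^{-m}\lesssim N^{-m}.$$

If $a\le1$, then $t\gtrsim1$. By (3) and Rolle's theorem, $K'$ vanishes somewhere in $(-1,0)$, so $\varepsilon\le B\sigma^2(t+1)$. Together with (11), this gives $w_1-w_0=2\varepsilon/(w_0+w_1)\lesssim\sigma$. The derivative bound in (16) then yields
$$WE_{\rm far}\lesssim\frac{\sigma^2t(t+1)}{(\sigma t)^{2m+2}}\lesssim N^{-m}.$$
Adding the three error terms proves (6). □

## C. Satisfiability of the Assumptions: Proofs of Section 4.3

We use the following fact repeatedly. If a law dominates $c$ times a probability density $p_0$, then its characteristic function has modulus at most $1-c+c|\hat p_0(s)|$. This is bounded away from one on $|s|\ge s_0$, for each $s_0>0$.

### C.1. Proof of Corollary 4.3

Let $K_{L_1}'(T)=x$, so that $t\le T$. By (3), $M_{L_1}$ is holomorphic on $\operatorname{Re}z>-1$. On $[-\frac12,T]$, the tilted moments are continuous and the tilted variance is positive. So Assumption 2.2 holds with constants $a>1$ and $B$, and $N\asymp n$.

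From $b\sqrt{\operatorname{Var}L}=\int_0^tK''\asymp nt$, we get $\theta\asymp(1+b)/\sqrt n$. Part (a) now follows from Theorem 4.2.

In case (b), all tilts with parameter in $[0,T]$ dominate a common multiple of a compactly supported density. Hence $\rho\le e^{-cn}$, and Theorem 4.2 applies over the whole range of $\varepsilon$.

For (c), note that $K_{L_1}$ is holomorphic, with bounded third derivative, on a complex neighborhood of $[0,T]$. Thus $H=G$ is admissible for every $m$ and all $r\le r_0$, where $r_0$ is a constant. Choose $r\in\{r_0,r_0/4,r_0/16\}$ as in (13). Then $D\gtrsim1$, $R^2\asymp n$, $W\lesssim\sqrt n$ and $E_{\rm line}\lesssim e^{-cn}$. By (11), far poles satisfy $w_p^2\gtrsim n$.

Theorem 4.2 with $m=1$ gives $\delta_L(\varepsilon)\gtrsim\phi(w_0)/W$. Theorem 4.1 and (16) therefore yield
$$\mathrm{rel}_m\le C(m+2)(2m-1)!!\,(C/n)^m+C(m+\sqrt n)e^{-cn},$$
with constants independent of $m$. Since $(2m-1)!!\le(2m)^m$ and $m\le n$, part (c) follows. □

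### C.2. Proof of Corollary 4.4

The function $\Lambda$ is convex, and $0<\Lambda'\le\mu$. For $\mu\le T$, direct differentiation gives
$$\lambda\mu e^{-T|x|}\lesssim\Lambda'(x)\lesssim\lambda\mu e^{T|x|}.\tag{17}$$
Under the tilt $\tau=\alpha-1>-1$, the variable $X$ has density proportional to $e^{-U}$, where $U(x)=x^2/2-\alpha\Lambda(x)$.

Integration by parts gives $\mathbb E[\Lambda']=\operatorname{Cov}(\Lambda,U')$ and $\mathbb E[(U')^2]=\mathbb E[U'']\le1$. By the Cauchy–Schwarz inequality, $\operatorname{Var}\Lambda(X)\ge(\mathbb E\Lambda'(X))^2$. Since $\Lambda'$ and $e^{\alpha\Lambda}$ are nondecreasing, $\mathbb E\Lambda'(X)\ge\mathbb E\Lambda'(Z)\gtrsim\lambda\mu$. Hence
$$K''(\tau)\gtrsim n\lambda^2\mu^2\qquad\text{for all }\tau>-1.\tag{18}$$

(a) By (18) and $\mathbb E[L]\ge0$, we have $t\lesssim\varepsilon/(n\lambda^2\mu^2)\lesssim1/\mu$. For $-1<\tau\le t$, the function $\alpha\Lambda$ is therefore $C$-Lipschitz. The tilted density of $X$ then lies between $c\phi(x)e^{-C|x|}$ and $C\phi(x)e^{C|x|}$.

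With (17), this gives $\mathbb E|X_{1,\tau}|^l\lesssim(\lambda\mu)^l$ for $l\le2m+5$. Together with (18), it verifies Assumption 2.2 with $a\asymp\lambda\mu$ and $B\lesssim1$. Moreover, $N\asymp n$ and $\theta\lesssim1$.

On $[0,1]$ we have $\Lambda'\asymp a$. So $X_{1,t}/a$ has density at least $c$ on an interval of length $c$, and $\rho\le e^{-cn}$. Theorem 4.2 gives $\mathrm{rel}_m\lesssim\theta n^{-m}$, and hence (2). In the calibrated case, $t\lesssim1$ and $\sigma\asymp1$, so $\theta\asymp1/n$.

(b) Constants may now depend on $\lambda$ and $\mu$. Put $A=(1-\lambda)e^{\mu^2/2}/\lambda$. Under the tilt, $Y=X-\alpha\mu$ has density proportional to
$$\phi(y)\big(1+Ae^{-\alpha\mu^2-\mu y}\big)^\alpha.$$
The second factor is at least one. For $y\ge-\alpha\mu/2$, it is at most $\exp(A\alpha e^{-\alpha\mu^2/2})\le C$. For $y<-\alpha\mu/2$, it is at most
$$(1+A)^\alpha e^{\alpha\mu(|y|-\alpha\mu)^+}\le e^{C|y|+y^2/4}.$$
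Thus the density of $Y$ lies between $c\phi(y)$ and $Ce^{-y^2/5}$, uniformly in $\alpha>0$.

Since $\Lambda$ is Lipschitz, the tilted central moments are uniformly bounded. With (18), Assumption 2.2 holds with $a$ and $B$ independent of $t$, and $N\asymp n$.

Also, $ce^{-\mu|Y|}\le\Lambda'(Y)\le\Lambda'(X)\le\mu$. So the density of $X_{1,t}$ is uniformly bounded, and it is at least $c$ on an interval of length $c$. The first fact gives $\int|\chi_1|^2\le C$ by Plancherel's theorem. The second gives $|\chi_1(s)|\le1-c$ for $|s|\ge1/a$.

For $t\le1$, we have $\theta\lesssim1$, and (7) gives $J\lesssim\theta e^{-cn}$. For $t>1$, we have $\theta\gtrsim1$ and $W|g|\le4\sigma$, so $J\lesssim\sqrt n\,(1-c)^{n-2}$. In both cases, Theorem 4.2 gives $\mathrm{rel}_m\lesssim\min(1,\theta)n^{-m}$. □

### C.3. Proof of Corollary 4.5

(a) Here $|X_{j,\tau}|\le a$. This gives the moment condition and $|K'''|\le aK''$, so Assumption 2.2 holds with $B=e$. Apply Theorem 4.2, using $N\ge1/\theta$ and $\rho\le1$.

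(b) Put $\varepsilon_0=\nu/\sqrt n$ and $a=2\varepsilon_0$. The PLRV has mass $\frac12$ at $\varepsilon_0$, mass $\frac12e^{-\varepsilon_0}$ at $-\varepsilon_0$, and density $\frac14e^{(x-\varepsilon_0)/2}$ in between. Its composition satisfies $0\le\mathbb E[L]\le\nu^2/2$.

A tilt with $a|\tau|\le1$ changes this law by a factor of at most $e$. Hence $K''\asymp1$ on that range, which gives $t\lesssim1$, $N\asymp n$ and $\theta\asymp1/n$. The tilted law dominates $c\varepsilon_0$ times the uniform law on $[-\varepsilon_0,\varepsilon_0]$. Therefore $\rho\le e^{-c\sqrt n}$, and Theorem 4.2 applies as in (a). □

## D. Optimality: Proof of Theorem 5.1

### D.1. The Upper Bound

Every tilt of a member of $\mathcal G_\mu$ has density within a factor of four of a Gaussian density with variance $\mu^2$. Its variance therefore lies in $[\mu^2/4,4\mu^2]$, and its absolute central moment of order $l$ is $O(\mu^l)$. Also, $|\chi_1(s)|\le\frac34+\frac14e^{-\mu^2s^2/2}$.

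Theorem 4.2 thus applies with $a\asymp\mu$, $N\asymp n$, $\theta\asymp\theta_L\lesssim1$ and $\rho\le e^{-cn}$. This proves (a). □

### D.2. The Lower Bound

We perturb the Gaussian mechanism in a way that the queries cannot detect. The following lemma shows that no placement of the queries makes the effect on $\delta$ cancel. The *norm* of a polynomial is the sum of the absolute values of its coefficients.

**Lemma D.1.** *For each $k$ there is $\kappa_k>0$ with the following property. For all real $y_1,\dots,y_k$, some real polynomial $S$ of norm one and degree at most $k+1$ is divisible by $\prod_j(y-y_j)$ and satisfies $|\mathbb E[S(iZ)]|\ge\kappa_k$.*

*Proof.* For a real polynomial $U$, let $U^\circ(x)\triangleq\mathbb E[U(x+iZ)]$. This is a real polynomial of the same degree. We first recall the classical fact that, if $U\ne0$ has only real zeros, then $U^\circ$ has only real, simple zeros (see Craven & Csordas, 1994).

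Indeed, Gaussian integration by parts gives, for real $x_0$,
$$\big((x-x_0)U\big)^\circ=(x-x_0)U^\circ-(U^\circ)'=-e^{(x-x_0)^2/2}\big(e^{-(x-x_0)^2/2}U^\circ\big)'.$$
If $U^\circ$ has $d$ distinct real zeros, then Rolle's theorem, including the two unbounded intervals, gives $d+1$ distinct real zeros of the right side. The fact follows by induction on the degree.

Consequently, $\mathbb E[U(iZ)]=U^\circ(0)$ and $\mathbb E[iZ\,U(iZ)]=-(U^\circ)'(0)$ cannot both vanish. By Hurwitz's theorem, the real polynomials of norm one and degree at most $k$ with no nonreal zeros form a compact set. On this set, the larger of the two moduli is at least some $\kappa_k>0$.

Let $U$ be $\prod_j(y-y_j)$ divided by its norm. One of $S=U$ and $S=yU$ has the required properties. □

**The perturbation.** Let $L$ be the Gaussian composition. Then $\sigma^2=n\mu^2$, $M_{L_1}(z)=e^{\mu^2z(z+1)/2}$ and $\varepsilon=\sigma^2(t+\frac12)$. Let $z_1,\dots,z_k$ be the accountant's queries on $L$, listed with repetition. Take $S$ from Lemma D.1 with $y_j=\sigma(z_j-t)$, and define
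$$A(z)\triangleq n^{-(k+1)/2}\mu^2z(z+1)\,S(\sigma(z-t))\,e^{-\mu^2(z-t)^2/4}.$$

Put $\zeta=\mu z$ and $x_0=\mu(1+t)/2$. Then
$$M_{L_1}(z)A(z)=\tilde S(\zeta)\,e^{\zeta x_0+\zeta^2/4},$$
where
$$\tilde S(\zeta)=e^{-\mu^2t^2/4}\,\zeta(\zeta+\mu)\,n^{-(k+1)/2}S\big(\sqrt n(\zeta-\mu t)\big).$$
Since $\mu\le1$ and $\mu t\le T$, both $x_0$ and the coefficients of $\tilde S$ are bounded. Hence $M_{L_1}(z)A(z)=\int e^{\mu zx}f(x)\,dx$, where
$$f(x)\triangleq\pi^{-1/2}\,\tilde S(-d/dx)\,e^{-(x-x_0)^2}\quad\text{satisfies}\quad|f(x)|\le C\phi(x-\mu/2).$$

For a small constant $\eta>0$, let $L_1^*/\mu$ have density $\phi(x-\mu/2)+\eta f(x)$. Then $M_{L_1^*}=M_{L_1}(1+\eta A)$, which equals one at $0$ and at $-1$. So the density $p^*$ of $L_1^*$ and the function $e^{-x}p^*(x)$ are both probability densities, and $L_1^*$ is the PLRV of this pair. For small $\eta$, it belongs to $\mathcal G_\mu$.

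Its $n$-fold composition $L^*$ satisfies
$$K_{L^*}-K_L=n\log(1+\eta A).$$
This difference vanishes at each $z_j$ to at least the order with which $z_j$ is listed. The accountant therefore receives the same answers on $L^*$ as on $L$, and it reports the same $(\varepsilon,\hat\delta)$.

**Separation of the privacy curves.** Put $\beta\triangleq\mu^2t(t+1)n^{-(k-1)/2}$, so that $\beta\le T(T+1)$. Apply (4) to both variables along the line $z=t+iy/\sigma$. Since $|g(z)|\le g(t)$, we have $\delta_L(\varepsilon)\le\phi(\sigma t)g(t)/\sigma$. Therefore
$$\left|\frac{\delta_{L^*}(\varepsilon)}{\delta_L(\varepsilon)}-1\right|\ge\left|\int_{\mathbb R}\phi(y)\big[(1+\eta A(z))^n-1\big]\frac{g(z)}{g(t)}\,dy\right|.\tag{19}$$
On this line, using $\sigma t\ge1$,
$$nA(z)\frac{g(z)}{g(t)}=\beta S(iy)e^{y^2/(4n)},\qquad n|A(z)|\le\beta(1+|y|)^{k+3}e^{y^2/(4n)}.\tag{20}$$
The part of the integral in (19) that is linear in $\eta$ thus has modulus at least $\eta\beta(\kappa_k-C/n)$.

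To control the rest, set $\xi=y/\sqrt n$. We have $n^{-(k+1)/2}|S(iy)|\le(1/n+\xi^2)^{(k+1)/2}$ and $|\mu^2z(z+1)|\lesssim1+\xi^2$. Since $k\ge1$, it follows that $|A|\le C(1/n+\xi^2)e^{\xi^2/3}$. For small $\eta$, this gives
$$(1+\eta|A|)^n\le\exp\big(y^2/3+C\eta(1+y^2)\big)\le2e^{3y^2/8}.$$

Combine this with (20) and the inequality $|(1+x)^n-1-nx|\le\frac12n^2|x|^2(1+|x|)^n$. For $n\ge8$, the nonlinear part of the integral is at most
$$\eta^2\beta^2\int_{\mathbb R}\phi(y)(1+|y|)^{2k+4}e^{7y^2/16}\,dy\lesssim\eta^2\beta^2.$$
Because $\beta$ is bounded, for small $\eta$ and large $n$ the right side of (19) is at least $\eta\beta\kappa_k/2$.

**Conclusion.** Direct differentiation gives $n|A'(t)|\le3\beta\sigma$. Also, $1+\eta A(t)\ge1/2$ and $K_{L^*}''\ge\sigma^2/4$. For small $\eta$, the saddle-point $t^*$ of $L^*$ therefore satisfies
$$|t^*-t|\le24\eta\beta/\sigma\le t/2.$$
Fix such an $\eta$. Then $\theta_{L^*}\asymp\theta_L\asymp\mu^2t(t+1)$.

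If $\hat\delta$ had relative error at most $e_0\le1/2$ for both $L$ and $L^*$, the left side of (19) would be at most $4e_0$. So the relative error is at least $c\beta$ for one of the two compositions. This proves (b). □
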